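# A LOWER BOUND ON THE PRECISION NEEDED BY THE COMPOSITE STEP BICONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bank and Chan gave three mathematically equivalent implementations of the composite step biconjugate gradient method, and observed that they react very differently to roundoff. We prove that the first, Algorithm CSBCG, is exponentially unstable in the worst case. For every large $m$ we construct a symmetric positive definite system, of order polynomial in $m$ and condition number $O(m^2)$, with a diagonal preconditioner of bounded condition number. In $m$-bit arithmetic (rounding to nearest, sums in index order, unrestricted exponents), the algorithm fails to improve on the initial residual for $2^{cm}$ steps. The precision it needs on such systems is thus of the order of the square root of the condition number, and this is sharp up to logarithmic factors. Logarithmic precision suffices for their second implementation. We trace the difference to a scalar conjugacy defect, and determine how each implementation propagates it.

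**Key words.** Biconjugate Gradients, Composite Steps, Roundoff Error, Lower Bounds.

**AMS(MOS) subject classifications.** 65F10, 65G50

## 1. Introduction.

In this paper, we ask how much of the convergence theory of the composite step biconjugate gradient method survives in floating point arithmetic. The method, due to Bank and Chan [1], [2], solves

$$Ax=b$$

with a preconditioner $B$. It follows the biconjugate gradient (BCG) iteration, but uses a $2\times2$ step to pass over an iterate at which the residual norm would peak. In exact arithmetic the remaining iterates have a best approximation property [1, Theorem 4.1]. For symmetric positive definite $A$ and $B$, this gives an iteration count proportional to $\sqrt{\mathcal K}$, where $\mathcal K$ is the condition number of $B^{-1/2}AB^{-1/2}$.

Three implementations appear in [1]: CSBCG, CSBCG/BCG and CSBCG/LAL. On the harder single precision test reported there, CSBCG and CSBCG/LAL usually stalled. CSBCG/BCG, which divides by the very pivots the method was designed to avoid, always converged. Replacing one formula in CSBCG/LAL by an equivalent one removed most of its failures. Bank and Chan left open both the reason for the robustness of CSBCG/BCG and the comparison of the two formulae.

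It is well known that equivalent recurrences can differ in finite precision. Paige [9] distinguished variants of the Lanczos process by how they propagate the loss of local orthogonality, and we use the same idea. The standard conjugate gradient algorithm is analyzed in [6], [12], and BCG in [13]. Three-term and pipelined variants can lose attainable accuracy or converge more slowly [4], [7], [8]. Sinha [11] has recently given examples in which actual rounding errors make steepest descent cycle, or make a Lanczos system singular. Those examples have condition numbers exceeding $1/u$, where $u$ is the unit roundoff. Ours has condition number $O(\log^2(1/u))$. We know of no earlier lower bound on the precision needed by a composite step algorithm.

In section 2, we introduce a scalar defect which vanishes in exact arithmetic. For arbitrary $A$ and $B$, it is conserved by BCG and CSBCG/BCG. A $2\times2$ step of CSBCG multiplies it by exactly $2\beta-1$, where $\beta$ is the second of the two BCG direction coefficients. We also find the first order multipliers for both versions of CSBCG/LAL, and a modification of CSBCG which conserves the defect.

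In section 3, we give a positive definite problem on which actual rounding errors create a defect, which then grows by a factor near 7 at every step. Growth alone does not imply failure. In section 4, we therefore append three rows and columns which trap the iteration for exponentially many steps. The resulting lower bound also holds without preconditioning, for a nonsymmetric matrix.

In section 5, we prove upper bounds for positive definite systems with diagonal preconditioners. Suppose the order is polynomial in $\mathcal K$ and the condition number of $B$ is bounded. Then the worst case precision for halving the residual in polynomially many steps lies between $c\sqrt{\mathcal K}$ and $C\sqrt{\mathcal K}\log^2\mathcal K$ bits for CSBCG. It is $O(\log\mathcal K)$ bits for CSBCG/BCG.

The lower bound is asymptotic, and uses summation in index order. We have not evaluated its constants, so it makes no assertion about a particular format such as double precision.

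## 2. The Propagation of a Conjugacy Defect.

In this section we apply the steps of [1], in exact arithmetic, to vectors which need not satisfy any orthogonality relations. The matrices $A$ and $B$ are real and nonsingular. A *state* is a quadruple $X=(r,\tilde r,p,\tilde p)$, for which we set

$$z=B^{-1}r,\qquad \tilde z=B^{-t}\tilde r,\qquad \rho=\tilde z^tr,\qquad \sigma=\tilde p^tAp .$$

Its *defect* is

$$\chi=\frac{\tilde z^tAp+\tilde p^tAz-2\sigma}{2\rho}. \tag{1}$$

On an exact BCG run, $z-p$ and $\tilde z-\tilde p$ are multiples of the previous directions, so $\chi=0$.

An *elementary step* of length $\alpha\ne0$ is

$$r_+=r-\alpha Ap,\qquad \beta=\rho_+/\rho,\qquad p_+=z_++\beta p .$$

Here and below, vectors with a tilde obey the same formulae with $A^t$ and $B^t$. A $1\times1$ step has $\alpha=\rho/\sigma$. All divisors are assumed to be nonzero.

**LEMMA 2.1.** *For any elementary step,*

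$$\chi_+=\chi+(\beta-1)\Big(\frac1\alpha-\frac\sigma\rho\Big), \tag{2}$$

$$\tilde z_+^tAz_+-\beta^2\sigma=\sigma_++2\rho_+\chi_+ . \tag{3}$$

*Proof.* Since $z_+-p_+=-\beta p$, definition (1) gives

$$-2\rho\chi_+=\tilde p^tAp_++\tilde p_+^tAp=\tilde p^tAz_++\tilde z_+^tAp+2\beta\sigma . \tag{4}$$

Now

$$\alpha\,\tilde p^tAz_+=(\tilde r-\tilde r_+)^tz_+=\tilde z^tr_+-\rho_+=\rho-\rho_+-\alpha\,\tilde z^tAp,$$

and similarly $\alpha\,\tilde z_+^tAp=\rho-\rho_+-\alpha\,\tilde p^tAz$. Substitution in (4) yields (2). To obtain (3), expand $\beta^2\sigma=(\tilde z_+-\tilde p_+)^tA(z_+-p_+)$. $\Box$

The $2\times2$ step of Algorithm CSBCG, from a state $X_0$, is

$$
\begin{gathered}
s=\sigma_0r_0-\rho_0Ap_0,\qquad v=B^{-1}s,\qquad \theta=\tilde v^ts,\qquad \zeta=\tilde v^tAv,\\
\begin{bmatrix}\sigma_0&-\theta/\rho_0\\-\theta/\rho_0&\zeta\end{bmatrix}
\begin{bmatrix}a_1\\a_2\end{bmatrix}=\begin{bmatrix}\rho_0\\0\end{bmatrix},\\
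r_2=r_0-a_1Ap_0-a_2Av,\qquad
p_2=z_2+\frac{\rho_2}{\rho_0}p_0+\frac{\rho_2\sigma_0}{\theta}v .
\end{gathered} \tag{5}
$$

The iterate is increased by $a_1p_0+a_2v$.

The printed algorithms also divide $r$ and $s$ by their norms before preconditioning. This multiplies $p_0$ and $\rho_0$ by a factor $c_0$, and $v$ by a factor $c_1$. The rows and columns of the system in (5) are then scaled by $c_0$ and $c_1$. The residual $r_2$ is unchanged, and $p_2$ only acquires its own scale factor. This holds for any state and any nonzero factors, and likewise for the other implementations. We always remove these factors when speaking of a state.

Let $X_1$ result from a $1\times1$ step applied to $X_0$. The test of [1, section 5] selects the $2\times2$ step when

$$\|r_1\|>\|r_0\|\qquad\text{and}\qquad\|r_1\|\ge\|r_2\| . \tag{6}$$

The norm is Euclidean, and the inequalities are evaluated after clearing denominators.

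The $2\times2$ step of CSBCG/BCG is algebraically two $1\times1$ steps. That of CSBCG/LAL is

$$f=p_0+\frac{\theta}{\rho_0\zeta}v,\qquad \mu=\tilde f^tAf,\qquad r'=r_0-\frac{\rho_0}{\mu}Af,\qquad p'=z'+\frac{\rho'}{\rho_0}f+\frac{\rho'\mu_*}{\theta}v .$$

Formula (52) of [1] takes $\mu_*=\mu$. Formula (53) takes $\mu_*=\mu_0\equiv\sigma_0-\theta^2/(\rho_0^2\zeta)$.

**THEOREM 2.2.** *Let $X_0$ have defect $\chi$, and set $\beta=\rho_2/\rho_1$ and $\zeta_1=\tilde z_1^tAz_1$.*

*(a) A $1\times1$ step and a $2\times2$ step of CSBCG/BCG both conserve $\chi$.*

*(b) The step (5) is a $1\times1$ step followed by an elementary step of length $\alpha_1$, where*

$$\frac1{\alpha_1}=\frac{\sigma_1}{\rho_1}+2\chi . \tag{7}$$

*It produces the defect $(2\beta-1)\chi$.*

*(c) Let $X^*$ be a state of an exact BCG run at which $\rho_0,\rho_1,\rho_2,\sigma_0,\sigma_1,\zeta_1$ are nonzero. As $X_0\to X^*$, a $2\times2$ step of CSBCG/LAL produces the defect*

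$$\big(2\beta\sigma_1/\zeta_1-1+O(\|X_0-X^*\|)\big)\chi\quad\text{with formula (52)},$$

$$\big(-1+O(\|X_0-X^*\|)\big)\chi\quad\text{with formula (53)}.$$

*Proof.* Part (a) is immediate from (2).

For (b), put $\beta_0=\rho_1/\rho_0$ and $\hat\sigma=\zeta_1-\beta_0^2\sigma_0$. We have $s=\sigma_0r_1$, $v=\sigma_0z_1$, $\theta=\sigma_0^2\rho_1$ and $\zeta=\sigma_0^2\zeta_1$. The determinant in (5) is $\sigma_0^3\hat\sigma$, and Cramer's rule gives

$$a_1p_0+a_2v=\frac{\rho_0}{\sigma_0}p_0+\frac{\rho_1}{\hat\sigma}p_1 .$$

The last formula of (5) reads $p_2=z_2+\beta p_1$. By (3) and (a), $\hat\sigma=\sigma_1+2\rho_1\chi$, which proves (7). By (2), the new defect is $\chi+2(\beta-1)\chi$.

For (c), note that $f=p_0+(\beta_0\sigma_0/\zeta_1)z_1$. Using (4), we find

$$\mu_0=\frac{\sigma_0\hat\sigma}{\zeta_1},\qquad \mu=\frac{\sigma_0\sigma_1}{\zeta_1},\qquad \frac{\rho_0}{\mu_0}f=a_1p_0+a_2v,\qquad \frac f{\rho_0}+\frac{\mu_0}{\theta}v=\frac{p_1}{\rho_1}.$$

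Consequently, with $r_2$ as in (5),

$$r'=r_2+\omega(r_2-r_0),\qquad p'=z'+\rho'w,\qquad w=(p_1+\nu z_1)/\rho_1 .$$

Here $\omega=2\rho_1\chi/\sigma_1$, while $\nu=-2\rho_1\chi/\zeta_1$ for (52) and $\nu=0$ for (53).

The new defect is $\chi'=-(\tilde w^tAp'+\tilde p'^{\,t}Aw)/2$. Regard it as a smooth function of independent variables $X_0,\omega,\nu$. It equals $(2\beta-1)\chi$ when $\omega=\nu=0$. At $X^*$ we have the standard relations

$$\tilde z_0^tr_2=\tilde p_1^tAp_2=\tilde p_1^tAz_0=\tilde z_1^tAp_2=0,\qquad \tilde p_1^tAz_1=\sigma_1,$$

together with their transposed counterparts. Hence at $(X^*,0,0)$,

$$\partial_\omega p'=p_2+\beta p_1-z_0,\qquad \partial_\nu p'=\beta z_1,\qquad \partial_\omega\chi'=\partial_\nu\chi'=-\beta\sigma_1/\rho_1 .$$

Since $\omega$ and $\nu$ are $O(|\chi|)$, and $\chi=O(\|X_0-X^*\|)$, Taylor's theorem gives

$$\chi'=(2\beta-1)\chi-\frac{\beta\sigma_1}{\rho_1}(\omega+\nu)+O(|\chi|\,\|X_0-X^*\|).$$

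This is (c). $\Box$

**COROLLARY 2.3.** *If $\zeta$ is replaced by $\zeta-2\theta\chi$ in the matrix of (5), the step conserves the defect whenever it is defined and $\rho_2\neq0$. This includes the cases $\sigma_0=0$ and $\zeta=0$.*

*Proof.* When $\sigma_0\ne0$, the change replaces $\hat\sigma$ by $\sigma_1$, so the step equals two $1\times1$ steps. The case $\sigma_0=0$ follows by continuity. $\Box$

As a check of (b), take $A=B=1$, $r=\tilde r=1$ and $p=\tilde p=3$. Then (5) gives $r_2=4/3$, $p_2=28/3$ and $\beta=4$, and the defect goes from $-6$ to $-42$.

We remark that $\hat\sigma$ is the expression for $\sigma_1$ used by Chronopoulos and Gear [5]. A sequence of composite steps thus alternates between their step length and the usual one. The defect is amplified whenever $\beta\notin[0,1]$. The test (6) rules this out if $A=A^t$, $B=I$ and the left and right vectors agree. It does not do so for a nonsymmetric matrix, or in the presence of a preconditioner.

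## 3. The Growth of Roundoff Error for a Periodic Matrix.

In this section we show that actual rounding errors can excite the instability.

By *$m$-bit arithmetic* we mean binary floating point arithmetic with an $m$-bit significand, rounding to nearest, and unrestricted exponents. We set $u=2^{-m}$. Sums in inner products, norms and matrix products are accumulated in index order, and the system in (5) is solved by Cramer's rule. The iteration starts from $x=0$ and $r=\tilde r=b$. For symmetric $A$ and $B$ the left and right computations coincide, and a state is a pair $(r,p)$.

A *pass* is one execution of the loop. The printed algorithm evaluates $\rho$ and $Ap$ at the end of a $2\times2$ step; we count these evaluations also as the beginning of the next pass. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $\kappa$ denotes the spectral condition number.

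**LEMMA 3.1.** *Let $A$ be symmetric of order $n$ and let $B$ be diagonal. Suppose that, when a pass is executed exactly, the norms of $A$, $B$, $B^{-1}$ and of all vectors and scalars are at most $H\ge2$, and all divisors have modulus at least $1/H$. If $nu$ is smaller than a suitable fixed power of $1/H$, every computed quantity is in error by at most $nH^Cu$.*

*Suppose also that $A$ has at most five nonzeros per row, and that the errors committed in evaluating the inner products $\rho,\sigma,\theta,\zeta$ are at most $\eta$, where $\eta\ge u$. Then the new state is in error by at most $H^C\eta$.*

*Proof.* A pass consists of a bounded number of scalar, vector and matrix operations. Each has Lipschitz constant at most $H^C$ near its exact arguments, and commits an error at most $nH^Cu$. This proves the first assertion.

For the second, compare with the exact pass which uses the computed norms as scale factors. The resulting state does not depend on those factors. All remaining operations, apart from the listed inner products, commit errors at most $H^Cu$. $\Box$

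We now define the problem. The unknowns are ordered as follows: index $0$, then $N$ *auxiliary* indices, then indices $1,2,\ldots,2m$. The number $N$ will be a fixed power of $m$. Let $T=8I$ on the auxiliary indices, uncoupled from the rest, and on the others let

$$T=\begin{bmatrix}8&\sqrt8\\ \sqrt8&2&2\\ &2&8&2\\ &&2&2&\ddots\\ &&&\ddots&\ddots\end{bmatrix}.$$

The diagonal alternates between 8 and 2. Let $G$ be diagonal, with entries $1$ at index $0$ and the auxiliary indices, $8\sqrt2$ at odd indices, and $2\sqrt2$ at positive even indices. Set

$$A=GTG,\qquad B=G^2,\qquad b=e_0+h,$$

where $h$ equals $2^{-\lceil m/2\rceil-1}$ at each auxiliary index and vanishes elsewhere. All nonzero entries of $A$, $B$ and $b$ are powers of 2, and

$$Nu/8\le\varepsilon\equiv\|h\|^2\le Nu/4 .$$

For the analysis we replace $r$ by $G^{-1}r$ and $p$ by $Gp$. In these *reduced coordinates* the matrix is $T$, the preconditioner is $I$, and the test (6) uses the norm $\|Gr\|$.

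The pivots of $T$ are $d_0=8$, then $d_i=1$ for odd $i$ and $d_i=4$ for even $i$. Define $P_0=e_0$ and $P_{i+1}=e_{i+1}-(T_{i,i+1}/d_i)P_i$. Then

$$TP_i=d_ie_i+T_{i,i+1}e_{i+1}, \tag{8}$$

and the entries of $P_i$ have modulus at most 2. Off the auxiliary indices, $T^{-1}=\sum_iP_iP_i^t/d_i$. Thus $T$ is positive definite and $\|T^{-1}\|\le Cm^2$.

We say that a state has *level* $i$ if

$$r=\gamma(e_i+y),\qquad p=\gamma(P_i+w),\qquad\gamma\neq0,$$

where $y$ and $w$ vanish from index $i$ onward. Its *deviation* is the vector $E=(y,T^{1/2}w)$.

**LEMMA 3.2.** *There is a linear map $M$, with $\|M^j\|\le C(j+1)$ for all $j\ge0$, having the following property. Let $X$ have even level $k$, with $2\le k\le 2m-2$, and let $\|E\|\le c$. Put $Z=|\chi|+\|E\|^2$. Then the middle and final states $X',X''$ of step (5) have levels $k+1,k+2$, and*

$$\gamma'=-\tfrac12\gamma(1+O(Z)),\qquad \gamma''=\gamma(1+O(Z)),\qquad \rho''/\rho'=4+O(Z),$$

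$$E'=O(\|E\|),\qquad E''=ME+O(Z).$$

*Proof.* At level $i\geq1$, (8) gives $\rho=\gamma^2(1+\|y\|^2)$, $\sigma=\gamma^2(d_i+w^tTw)$ and $\chi=O(\|E\|)$. Consider an elementary step with $1/\alpha=d_i+O(Z)$. It produces a state of level $i+1$, with $\gamma_+=-2\alpha\gamma$ and

$$y_+=\tfrac12(Tw-d_iy)+O(Z),\qquad \beta=4\alpha^2(1+O(Z)),$$

$$w_+=y_+-\frac2{d_i}w+O(Z)\,(P_i+w).$$

The last $O(Z)$ is a scalar. Since $\|T^{1/2}P_i\|\le2$, we obtain $E_+=M_{d_i}(T)E+O(Z)$, where

$$M_d(\lambda)=\frac12\begin{bmatrix}-d&\sqrt\lambda\\-d\sqrt\lambda&\lambda-4/d\end{bmatrix}.$$

By (7), this applies to both halves of (5). The stated expansions follow, with $M=M_1(T)M_4(T)$.

It remains to bound the powers of $M$. Let $T_o$ be the off diagonal part of $T$. It anticommutes with the diagonal part of $T-5I$, so $(T-5I)^2=9I+T_o^2$. The matrix $T_o$ is nonnegative, and $T_ov\le4v$ for the positive vector $v=(1/\sqrt2,1,1,\ldots)^t$. Hence $\|T_o\|\le4$, and every eigenvalue of $T$ satisfies $9\le(\lambda-5)^2\le25$.

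For such $\lambda$, the matrix $M(\lambda)=M_1(\lambda)M_4(\lambda)$ has bounded entries, determinant 1, and trace

$$2\xi=\big((\lambda-5)^2-17\big)/4\in[-2,2].$$

By the Cayley–Hamilton theorem, $M(\lambda)^j=U_{j-1}(\xi)M(\lambda)-U_{j-2}(\xi)I$, where $U_j$ is the Chebyshev polynomial of the second kind. Finally, $|U_j(\xi)|\le j+1$. $\Box$

**THEOREM 3.3.** *There is a fixed power $N$ of $m$ for which the following holds. Let $\chi_*>0$ be sufficiently small, and then let $m$ be sufficiently large. For some $J\le m/2$, the first $J$ passes of CSBCG in $m$-bit arithmetic take $2\times2$ steps, and produce stored residuals of Euclidean norm at least $3/2$. The state after pass $J$ is within $O(u)$ of a state $X_J$ of level $2J$ with*

$$\chi_*\le-\chi_J\le8\chi_*,\qquad \|E_J\|\le C\chi_*,\qquad \gamma_J=2^{-1/2}+O(\chi_*).$$

*Proof.* We first follow the opening pass in the original coordinates. Each $h_i^2$ is at most $u/4$, so $1+h_i^2$ rounds to 1. The computed values are therefore $\|b\|=1$, $\rho_0=1$ and $\sigma_0=8$. The next operations are exact, and give

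$$s=-32e_1,\qquad v=-e_1/4,\qquad\theta=8,\qquad\zeta=16,\qquad (a_1,a_2)=(1/4,1/8),\qquad r_2=2e_2-h .$$

The three norms in (6) are close to $1,4,2$, so the $2\times2$ step is taken.

In the sum for $\rho_2$, the small terms precede the large one, and they are no longer lost. The computed value is $1/2+\varepsilon+O(u)$, since $Nu\varepsilon\le u$ for large $m$. In reduced coordinates the new state is

$$r=e_2/\sqrt2-h,\qquad p=r+(\tfrac12+\varepsilon)(h-\sqrt8P_1)+O(u).$$

After any $2\times2$ step of this phase, the last nonzero entries of the reduced $r$ and $p$ agree up to a relative error $O(u)$. Let $X_j$ be the state after pass $j$, with that entry of $p$ reset to equal that of $r$. Then $X_j$ has level $2j$. Using (8), we find

$$\chi_1=-4\varepsilon-8\varepsilon^2+O(u),\qquad \|E_1\|=O(\sqrt\varepsilon),\qquad\gamma_1=2^{-1/2}. \tag{9}$$

Next consider pass $j+1$, assuming that $\|E_j\|$ and $|\gamma_j-2^{-1/2}|$ are small. By Lemma 3.2, Lemma 3.1 applies with $H=m^C$. The norms in (6) are close to $2,4,2$, so the $2\times2$ step is taken again.

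Call index $0$ and the auxiliary indices the *head*. In reduced coordinates, each of $\rho,\sigma,\theta,\zeta$ has a factor proportional to $Tp$ or to one of the three residuals of the step. The head of that factor has norm $O(\|E_j\|)$, apart from a computing error at most $nm^Cu$. Summing over the head therefore commits an error at most

$$m^CNu\,(\|E_j\|+nu).$$

Adding the remaining $2m$ terms commits an error at most $m^Cu$. Also, $Nnu\le1$ for large $m$. By the second part of Lemma 3.1, the errors made by the pass in $\chi$, $E$ and $\gamma$ are at most

$$\eta_j=m^a(u+\varepsilon\|E_j\|),$$

where the integer $a$ does not depend on which power $N$ is chosen. We take $N=m^{a+1}$. Theorem 2.2(b) and Lemma 3.2 give

$$
\begin{aligned}
\chi_{j+1}&=(7+O(Z_j))\chi_j+O(\eta_j),\\
E_{j+1}&=ME_j+O(Z_j+\eta_j),\\
\gamma_{j+1}&=\gamma_j(1+O(Z_j+\eta_j)).
\end{aligned} \tag{10}
$$

Let $J$ be the first index with $|\chi_J|\ge\chi_*$. We claim that, for an absolute constant $K$ and all $j\le J$,

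$$\|E_j\|^2\le K|\chi_j|,\qquad 6\le\chi_j/\chi_{j-1}\le8\quad(j\geq2). \tag{11}$$

The case $j=1$ follows from (9). Suppose (11) holds through some $j<J$. For $i\le j$ we then have $|\chi_i|\ge3\cdot6^{i-1}\varepsilon$ and $Z_i\le(K+1)|\chi_i|$. Moreover,

$$\eta_i/|\chi_i|\le m^a\big(3/N+\sqrt{K\varepsilon}\big)\to0\qquad(m\to\infty).$$

Summing a geometric series shows that $\gamma_j=2^{-1/2}+O((K+1)\chi_*)$. So (10) applies if $\chi_*$ is small, and gives $6\le\chi_{j+1}/\chi_j\le8$. It also gives

$$
\begin{aligned}
\|E_{j+1}\|&\le C(j+1)\sqrt\varepsilon+C(K+1)\sum_{i\le j}(j+1-i)|\chi_i|\\
&\le C(j+1)\sqrt\varepsilon+C(K+1)|\chi_{j+1}| .
\end{aligned} \tag{12}
$$

The first term is at most $C_1|\chi_{j+1}|^{1/2}$, with $C_1$ independent of $K$. Take $K=4C_1^2$. For small $\chi_*$ the second term obeys the same bound, which proves (11).

Since $3\cdot6^{J-1}u\le|\chi_J|\le8\chi_*$, we have $J\le m/2$ for large $m$. The sign of $\chi_J$ is that of $\chi_1$. Finally $m\sqrt\varepsilon\to0$, so (12) gives $\|E_J\|\le C\chi_*$. $\Box$

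## 4. A Lower Bound on the Precision.

In this section we turn a small defect into a failure to converge. By (7), a negative defect can make a step length large and negative, although the matrix is positive definite. One such step leaves a direction much longer than the residual. After that, the two halves of each composite step almost cancel. This resembles the jamming of the Fletcher–Reeves method described by Powell [10]; here the net displacements are summable.

Let $k=2J$. Apply an exact $1\times1$ step to $X_J$, and write the result as $\bar\gamma(\bar r,\bar p)$, where

$$\bar r=e_{k+1}+y,\qquad \bar p=P_{k+1}+w,\qquad \|y\|^2+w^tTw\le C\chi_*^2,\qquad c\le|\bar\gamma|\le C .$$

For a parameter $L\ge2/\chi_*$, put

$$d=(2|\chi_J|-1/L)\|\bar r\|^2-w^tTw .$$

We fix $\chi_*$ so small that Theorem 3.3 holds, $\|\bar r\|\le2$, and $\chi_*\le d\le1$ for all such $L$. From now on $\chi_*$ counts as an absolute constant.

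Truncate $T$ after index $k+3$, and replace its last $3\times3$ diagonal block by

$$\begin{bmatrix}1+d&\sqrt d&0\\ \sqrt d&2&1\\0&1&2\end{bmatrix}.$$

This does not change $\bar r$ or $\bar p$. The last three pivots are $d,1,1$. Hence $T$ is still positive definite, with $\|T\|\le C$ and $\|T^{-1}\|\le Cm^2$.

Since $\bar p^tT\bar p=d+w^tTw$, equation (7) shows that the composite step from $X_J$ has $\alpha_1=-L$. Put $g=T\bar p$, and divide all residuals and directions by $\bar\gamma L$. Number the residuals so that $r_{-2}$ belongs to $X_J$. Then

$$r_{-1}=\bar r/L,\qquad r_0=g+\bar r/L .$$

Suppose that only $2\times2$ steps follow, with odd indices denoting their middle states. In terms of $\pi_i=p_i/\|r_i\|^2$, Theorem 2.2(b) and the formula for $\hat\sigma$ give

$$\pi_{-1}=L\bar p/\|\bar r\|^2,\qquad \pi_i=\pi_{i-1}+r_i/\|r_i\|^2, \tag{13}$$

and, for even $i\ge0$,

$$r_{i+1}=r_i-\frac{T\pi_i}{S_i},\qquad r_{i+2}=r_{i+1}+\frac{T\pi_{i+1}}{S_i'}, \tag{14}$$

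where

$$S_i=\pi_i^tT\pi_i,\qquad S_i'=S_i-\frac{r_{i+1}^tTr_{i+1}}{\|r_{i+1}\|^4}.$$

The vectors $\bar r$, $g$ and $Tg$ have bounded norms. Their last three components form a triangular matrix with diagonal $1,\sqrt d,\sqrt d$. For $0<\vartheta\le1$, there is therefore a vector $\ell$, supported on the last three indices, such that

$$\ell^t\bar r=1,\qquad \ell^tg=-\frac1{2L},\qquad \ell^tTg=-\vartheta,\qquad c\le\|\ell\|\le C .$$

In particular,

$$\ell^tr_{-2}=0,\qquad \ell^tr_{-1}=\frac1L,\qquad \ell^tr_0=\frac1{2L}. \tag{15}$$

**LEMMA 4.1.** *Let $\vartheta$ be a sufficiently small constant, and then let $L$ be a sufficiently large constant. For every even $i\ge0$, and for $j=i$ and $j=i+2$,*

$$\|r_j-g\|\le\frac CL,\qquad \ell^tr_j\ge\frac1{4L}, \tag{16}$$

$$\|r_{i+1}-r_j\|\le\frac C{L+i},\qquad \ell^t(r_{i+1}-r_j)\ge\frac c{L(L+i)} . \tag{17}$$

*Also, $S_i$ and $S_i'$ lie between $c(L+i)^2$ and $C(L+i)^2$.*

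*These estimates persist if $r_i$ and $\pi_i$ are perturbed at each even $i\ge0$, by vectors whose norms have total sum at most $L^{-2}$. In that case $r_{i+1}$ and $r_{i+2}$ refer to the exact step from the perturbed state.*

*Proof.* The constants in this proof do not depend on $\vartheta$ or $L$, and we assume $L\vartheta\ge1$. Since $c\le\|g\|\le C$, every $r$ within $2\vartheta^2$ of $g$ satisfies

$$c\le\|r\|\le C,\qquad \frac{g^tr}{\|r\|^2}\ge\frac12,\qquad c\vartheta\le-\frac{\ell^tTr}{\|r\|^2}\le C\vartheta, \tag{18}$$

if $\vartheta$ is small. The starting vector in (13) satisfies

$$g^t\pi_{-1}\ge cL,\qquad \|T^{1/2}\pi_{-1}\|\le CL,\qquad -\ell^tT\pi_{-1}=\frac1{2\|\bar r\|^2}.$$

Assume inductively that $r_0,\ldots,r_{i-1}$ are within $2\vartheta^2$ of $g$, and that $r_i$ is within $\vartheta^2$. For large $L$ this holds when $i=0$. Summing (13), and using (18) and the Cauchy–Schwarz inequality, we obtain

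$$c(L+i)\le g^t\pi_i=\bar p^tT\pi_i\le C\sqrt{S_i},\qquad \sqrt{S_i}\le C(L+i),$$

$$c(1+\vartheta i)\le-\ell^tT\pi_i\le C(1+\vartheta i).$$

The perturbations contribute only $O(L^{-2})$ to these quantities.

By (14), $\|r_{i+1}-r_i\|\le C/(L+i)\le\vartheta^2$. Thus (18) applies to $r_{i+1}$, the vector $\pi_{i+1}$ obeys the same estimates as $\pi_i$, and $S_i'=S_i+O(1)$. Now (17) follows from (14), because $1+\vartheta i\ge(L+i)/L$.

The net displacement is

$$r_{i+2}-r_i=\Big(\frac1{S_i'}-\frac1{S_i}\Big)T\pi_i+\frac{Tr_{i+1}}{S_i'\|r_{i+1}\|^2}.$$

Its norm is $O((L+i)^{-2})$, and its inner product with $\ell$ is $O(\vartheta(L+i)^{-2})$. Summing over the steps taken so far gives

$$\|r_{i+2}-g\|\le\frac CL,\qquad \ell^tr_{i+2}\ge\frac1{2L}-\frac{C\vartheta}L-\frac C{L^2},$$

both before and after the perturbation. For small $\vartheta$ and large $L$, this proves (16) and restores the induction hypothesis. $\Box$

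It remains to choose a preconditioner for which the test (6) selects these steps. Our main result is:

**THEOREM 4.2.** *There are absolute constants $c,C>0$ such that, for every $m\ge C$, there exist $A$, $B$ and $b$ with $m$-bit entries and the following properties.*

*(a) $A$ is symmetric positive definite, of order at most $m^C$, with at most five nonzeros per row and $\kappa(A)\le Cm^2$.*

*(b) $B$ is diagonal, its diagonal entries are powers of 2, and $\kappa(B)\le C$.*

*(c) Let Algorithm CSBCG, with the test (6), be run in $m$-bit arithmetic from $x=0$ and $r=\tilde r=b$. Each of its first $2^{cm}$ passes is well defined, takes a $2\times2$ step, and produces an iterate with*

$$\|b-Ax\|>\|b\| .$$

*Proof.* Fix $\vartheta$ and $L$ as in Lemma 4.1, with $L$ also so large that $|\bar\gamma|L\|r_i\|\ge2$ for $i\ge0$. Let $Q$ be an orthogonal matrix, acting only on the last three indices, with $Q\ell=\|\ell\|e_{k+3}$. Let $D$ be diagonal, equal to the former $G$ through index $k$, and with last entries $1,1,W$, where $W>1$ is a power of 2. Redefine

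$$G=DQ,\qquad A=GTG^t,\qquad B=GG^t=D^2,$$

and keep $b=e_0+h$. The reduced coordinates are now $G^{-1}r$ and $G^tp$. If $D_1$ denotes $D$ with $W$ replaced by 1, then

$$\|Gr\|^2=\|D_1r\|^2+(W^2-1)\frac{(\ell^tr)^2}{\|\ell\|^2}.$$

By (16) and (17), for even $i\ge0$ and $j=i,i+2$,

$$\|Gr_{i+1}\|^2-\|Gr_j\|^2\ge\frac{c(W^2-1)L^{-2}-C}{L+i}\ge\frac1{L+i}, \tag{19}$$

if $W$ is a sufficiently large constant. By (15), the same choice can be made to give $\|Gr_{-1}\|^2-\|Gr_j\|^2\ge1$ for $j=-2,0$. So the exact test selects every one of these $2\times2$ steps.

Round the entries in the last three rows and columns of $A$ to $m$ bits. This is a symmetric perturbation of norm $O(u)$, whereas the least eigenvalue is at least $c/m^2$. Hence (a) and (b) hold.

The states computed in the first $J$ passes depend only on the columns of $A$ through index $k-1$, and on the entries of $B$ through index $k$. These are unchanged, so Theorem 3.3 still describes those passes.

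For passes $j>J$ we argue by induction. We count the rounding of $A$, and the $O(u)$ adjustment in $X_J$, as further local errors. By Lemma 4.1, and because $\|T^{-1}\|\le Cm^2$, all quantities in pass $j$ are bounded by $H=(mj)^C$. All divisors are at least $1/H$ in modulus. For the determinant $\sigma_0^3\hat\sigma$, note that $\hat\sigma=-\rho_1/L$ in pass $J+1$, and $\hat\sigma=-\rho_1^2S_i'$ afterwards.

By Lemma 3.1, the errors in pass $j$ are at most $(mj)^Cu$. By (19) and the inequality following it, the comparisons in the test hold with margins at least $(mj)^{-C}$. Choose $c<1/4$ so small that, for $j\le2^{cm}$ and large $m$, the errors are below $u^{1/2}$ and the margins exceed $u^{1/4}$. The computed test then selects the $2\times2$ step. The errors have total sum $O(u^{1/4})\le L^{-2}$, so Lemma 4.1 continues to apply.

In the original coordinates, the stored residual after each of these passes has norm at least $|\bar\gamma|L\|r_i\|\ge2$. After each of the first $J$ passes it has norm at least $3/2$. An exact pass leaves $b-Ax-r$ unchanged, so this difference is a sum of local errors and is $O(u^{1/4})$. Since $\|b\|^2=1+\varepsilon$, part (c) follows. $\Box$

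In exact arithmetic this system is solved in at most $m+5$ BCG steps, because its Krylov space has dimension at most $k+5$. Neither kind of breakdown can occur in that run. Note also that $\mathcal K\le\kappa(A)\kappa(B)\le Cm^2$.

The experiments in [1] use no preconditioner, and the example carries over to that setting.

**COROLLARY 4.3.** *Conclusion (c) also holds for the nonsymmetric matrix $\hat A=AB^{-1}$, with the identity as preconditioner and $r=\tilde r=b$. Here $\kappa(\hat A)\le Cm^2$, and a diagonal similarity of bounded condition number makes $\hat A$ symmetric positive definite.*

*Proof.* We have $D^{-1}\hat AD=D^{-1}AD^{-1}$ and $B^{-1}b=b$. Multiplication by a power of 2 commutes with rounding. By induction, the new run has exactly the same scalars and right residuals as the old one. Its iterates and right directions are $Bx$ and $Bp$, and its left residuals and directions are $B^{-1}r$ and $p$. Finally, $b-\hat A(Bx)=b-Ax$. $\Box$

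## 5. Comparison of the Implementations.

In this section we show that Theorem 4.2 is nearly sharp, and that it separates CSBCG from CSBCG/BCG. Part (a) below is a descent argument of a classical kind; compare [3], [12]. We adopt the convention that if $s=0$, the algorithm makes the $1\times1$ update and stops.

**THEOREM 5.1.** *Let $A$ be symmetric positive definite of order $n$, let $B$ be positive diagonal, and let $b\ne0$, all with $m$-bit entries. For $0<\tau\le1/2$, put $\Lambda=n\,\kappa(A)\kappa(B)/\tau$. An iterate with $\|b-Ax\|\le\tau\|b\|$ is produced*

*(a) by CSBCG/BCG within $C\mathcal K\log\Lambda$ passes, if $m\ge C\log\Lambda$;*

*(b) by CSBCG within $C\sqrt{\mathcal K}\log\Lambda$ passes, if $m\ge C\sqrt{\mathcal K}\log^2\Lambda$.*

*Any step size rule may be used, provided that it takes a $2\times2$ step only when the first inequality of (6), as computed, holds.*

*Proof.* Scale $A$, $B$ and $b$ by powers of 2 so that their norms lie in $[1,2)$. Follow the run until the first stored residual of norm at most $\tau\|b\|/2$. By the assumption on the rule, all earlier residuals exceed $\tau\|b\|/3$, including the middle residuals of $2\times2$ steps. In the last pass only the updates of $x$ and $r$ matter, and these do not divide by the new residual norm.

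(a) Put $\phi=p^tr/\rho-1$ and $F=r^tA^{-1}r$. An exact $1\times1$ step gives $p_+^tr_+=\rho_++\beta(p^tr-\rho)$. It therefore conserves $\phi$ as well as $\chi$, and

$$F_+=F-(1+2\phi)\rho^2/\sigma .$$

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $B^{-1}A$. Then

$$\sigma+\rho\chi=z^tAp\le\tfrac12(\sigma+\lambda_{\max}\rho),\qquad \rho\ge\lambda_{\min}F,\qquad \sigma\ge(p^tr)^2/F .$$

As long as $|\phi|\le1/4$ and $|\chi|\le\lambda_{\max}/2$, these imply

$$\tfrac12\lambda_{\min}\le\sigma/\rho\le2\lambda_{\max},\qquad F_+\le\Big(1-\frac1{4\mathcal K}\Big)F .$$

Lemma 3.1 then applies with $H=\Lambda^C$. Every pass of CSBCG/BCG is algebraically one or two $1\times1$ steps. After $j$ passes, $|\phi|$ and $|\chi|$ are thus at most $(j+1)\Lambda^Cu$.

Under the stated hypothesis on $m$, the two bounds on $\phi$ and $\chi$ persist for $C\mathcal K\log\Lambda$ passes. Each computed pass reduces $F$ by a factor $1-1/(8\mathcal K)$ or better. The run must therefore stop within that many passes.

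(b) By the Chebyshev bound for conjugate gradients, some exact residual of index at most $C\sqrt{\mathcal K}\log\Lambda$ has norm at most $\tau\|b\|/4$. While the exact residuals exceed this level, a pass of either kind carries exact stored quantities to exact stored quantities. It has Lipschitz constant $\Lambda^C$ within a distance $\Lambda^{-C}$ of them, and commits an error at most $\Lambda^Cu$.

After $j$ passes, the computed run is thus within $\Lambda^{Cj}u$ of the exact one. Under the stated hypothesis on $m$, this stays below any required fixed power of $1/\Lambda$ for $j\le C\sqrt{\mathcal K}\log\Lambda$. The computed residuals cannot all exceed $\tau\|b\|/3$ for that long, so the run stops.

In both cases $b-Ax-r$ is a sum of local errors, and has norm at most $\Lambda^Cu\le\tau\|b\|/2$. $\Box$

On the system of Theorem 4.2, CSBCG/BCG therefore attains a relative residual $2^{-cm}$ within $Cm^3$ passes. In the same arithmetic, CSBCG makes no progress for $2^{cm}$ passes.

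In Table 1, we set the multipliers of Theorem 2.2 beside the single precision results of [1, Tables 2 and 4]. Those results concern six orderings of one convection diffusion problem.

TABLE 1. *Defect multipliers, and the results reported in [1].*

| Implementation | Multiplier | Orderings solved |
|---|---|---|
| BCG | $1$ | 6 |
| CSBCG/BCG | $1$ | 6 |
| CSBCG/LAL, formula (53) | $-1$, to first order | 5 |
| CSBCG | $2\beta-1$ | 1 |
| CSBCG/LAL, formula (52) | $2\beta\sigma_1/\zeta_1-1$, to first order | 0 |

The implementations that usually succeeded are precisely those whose multiplier always has modulus one. We have not repeated these experiments, and do not claim that the defect is the only cause of the failures. For CSBCG/LAL we have proved only the first order statement. Along the unperturbed periodic run of section 3, formula (52) has multiplier 3 and formula (53) has multiplier $-1$. Whether formula (52) admits a lower bound like Theorem 4.2 remains open.

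## REFERENCES

[1] R. E. BANK AND T. F. CHAN, *An analysis of the composite step biconjugate gradient method*, Numer. Math., 66 (1993), pp. 295–319. Formula and table numbers refer to the report version, no. 92-53.

[2] R. E. BANK AND T. F. CHAN, *A composite step bi-conjugate gradient algorithm for nonsymmetric linear systems*, Numer. Algorithms, 7 (1994), pp. 1–16.

[3] J. A. M. BOLLEN, *Numerical stability of descent methods for solving linear equations*, Numer. Math., 43 (1984), pp. 361–377.

[4] E. C. CARSON, M. ROZLOŽNÍK, Z. STRAKOŠ, P. TICHÝ, AND M. TŮMA, *The numerical stability analysis of pipelined conjugate gradient methods: historical context and methodology*, SIAM J. Sci. Comput., 40 (2018), pp. A3549–A3580.

[5] A. T. CHRONOPOULOS AND C. W. GEAR, *s-step iterative methods for symmetric linear systems*, J. Comput. Appl. Math., 25 (1989), pp. 153–168.

[6] A. GREENBAUM, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

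[7] A. GREENBAUM, H. LIU, AND T. CHEN, *On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic*, arXiv:1905.05874, 2019.

[8] M. H. GUTKNECHT AND Z. STRAKOŠ, *Accuracy of two three-term and three two-term recurrences for Krylov space solvers*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 213–229.

[9] C. C. PAIGE, *Computational variants of the Lanczos method for the eigenproblem*, J. Inst. Math. Appl., 10 (1972), pp. 373–381.

[10] M. J. D. POWELL, *Restart procedures for the conjugate gradient method*, Math. Programming, 12 (1977), pp. 241–254.

[11] M. SINHA, *Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066, 2026.

[12] Z. STRAKOŠ AND P. TICHÝ, *On error estimation in the conjugate gradient method and why it works in finite precision computations*, Electron. Trans. Numer. Anal., 13 (2002), pp. 56–80.

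[13] C. H. TONG AND Q. YE, *Analysis of the finite precision bi-conjugate gradient algorithm for nonsymmetric linear systems*, Math. Comp., 69 (2000), pp. 1559–1575.
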